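# Leximin Approximation: From Linear Programs to Indivisible Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many problems with indivisible resources, the smallest utility can be maximized up to a small additive error by rounding a linear program. Hartman, Hassidim, Aumann and Segal-Halevi (2023) defined $(\alpha,\epsilon)$-leximin-approximation, with a multiplicative factor $\alpha$ and an additive error $\epsilon$. They asked whether algorithms for the smallest utility can be extended to achieve it.

We show that any efficient rounding procedure that changes each of $n$ linear objectives by at most $\Delta$, and keeps tight constraints tight, yields a $(1,2n\Delta)$-leximin-approximation in polynomial time. We then show that this is optimal, up to constant factors, for two central problems with additive utilities and item values in $[0,v_{\max}]$. For allocating indivisible goods among $n$ agents, and for every fixed $\alpha\in(0,1]$, the best additive error attainable in polynomial time is $\Theta(\alpha n v_{\max})$, unless P = NP. For deterministic cohort selection and public decision making, with $\alpha=1$, it is $\Theta(n^{3/2}v_{\max})$, unless NP = RP.

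## 1 Introduction

A decision that affects $n$ people is often judged by the utility of the worst-off person, called the *egalitarian* welfare. The *leximin* criterion refines this by breaking ties according to the second-smallest utility, then the third-smallest, and so on. When resources are indivisible, both criteria are usually NP-hard to optimize.

Hartman et al. [10], extending a definition of Henzinger et al. [11], proposed the following relaxation. A solution is approximately leximin-optimal if, for every $k$, its $k$-th smallest utility cannot be raised substantially without lowering one of the $k-1$ smaller ones. They reduced the task of finding such a solution to a sequence of constrained single-objective problems. They then asked whether the known egalitarian algorithms, which rely on integer and linear programs, can be adapted to these problems. A later paper [9] reports that attempts to build the required solver for several NP-hard problems did not succeed.

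In this work we obtain leximin approximations directly from rounding procedures, without that solver, and we prove matching hardness results.

**The Challenge.** The natural approach is to round a fractional leximin-optimal solution. Its error can be unbounded even with three agents and values at most 1.

Suppose a good $g$ is worth $1/2$ to agent 1 and $1$ to agent 2. Each of $m$ small goods is worth $1/(2m)$ to agent 2 and $1$ to agent 3. In addition, there are goods that only agent 1 wants, of total value $1/2$, and goods that only agent 3 wants, of total value $2$.

The fractional optimum gives agent 2 all the small goods and a third of $g$. The utilities are $(5/6,\,5/6,\,2)$. Rounding $g$ to agent 1, who holds most of it, yields $(1,\,1/2,\,2)$. But giving $g$ to agent 2 and the small goods to agent 3 yields $(1/2,\,1,\,m+2)$. The two smallest utilities are unchanged, and the third is higher by $m$.

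The difficulty is that leximin compares *sorted* vectors. When two poor agents exchange places, they may release resources that are very valuable to a richer one.

**Contributions.** We give an algorithm and two lower bounds. Throughout, $n$ is part of the input.

First, we give a general reduction from leximin approximation to rounding (Theorem 4). It applies to linear objectives, and to any rounding procedure that changes each objective by at most $\Delta$ and keeps tight constraints tight. We let every pair of agents exchange a fictitious payment of at most $\Delta$, compute an exact fractional leximin solution with these payments, discard the payments, and round. The result is a $(1,2n\Delta)$-leximin-approximation, even in comparison with fractional solutions.

Second, we prove that the resulting errors are optimal up to constant factors, among all polynomial-time algorithms (Theorems 8 and 9). Table 1 gives the bounds and their assumptions. For goods, the lower bound persists for every fixed multiplicative factor. In particular, unless P = NP, no constant-factor leximin approximation can be computed in polynomial time.

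| Problem | Egalitarian error | Leximin error | Not attainable for leximin |
|---|---|---|---|
| Indivisible goods; papers to referees | $v_{\max}$ | $2n\,v_{\max}$ | $c\,n\,v_{\max}$, unless P = NP |
| Cohort selection; public decisions | $O(\sqrt n)\,v_{\max}$ | $O(n^{3/2})\,v_{\max}$ | $c\,n^{3/2}v_{\max}$, unless NP = RP |

*Table 1: Additive errors in polynomial time, for additive utilities and $\alpha=1$. Here $c>0$ is an absolute constant. The egalitarian column follows from known rounding methods.*

**Organization.** Definitions appear in Section 2. Section 3 presents the algorithm and its applications. Section 4 presents the lower bounds, whose full proofs are in Appendix A. Section 5 lists open questions.

### 1.1 Related Work

The relevant work concerns definitions of leximin approximation, rounding for fair allocation, and hardness of approximation.

The definition we use is that of [10]. For $\alpha=1$ it is the *$\epsilon$-tradeoff leximax* of Henzinger et al. [11]. They compute leximin *lotteries* over cohorts, and show that finding an exact deterministic solution is NP-hard. Hartman et al. [9] reduce leximin lotteries to utilitarian optimization. Their notion of approximation is weaker: it asks only that the solution be leximin-preferred, weakly, over $\alpha$ times any feasible utility vector. To our knowledge, no polynomial-time algorithm with error independent of the number of items was known under the definition of [10] for the problems in Table 1.

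Bezáková and Dani [2] approximate the egalitarian welfare of indivisible goods up to $v_{\max}$. Closest to our algorithm is the work of Garg et al. [8], who round a fractional leximin assignment of papers to referees. Their guarantee compares each referee with her fractional utility. As the example above shows, a guarantee of that kind does not imply a leximin approximation. Freeman et al. [7] combine Pareto optimality with equitability up to one good for positive valuations. Pareto optimality does not account for agents exchanging places.

The rounding procedures we use are known. They come from assignment rounding [3, 17] and discrepancy theory [13, 14, 18]. What is new is the choice of the point to be rounded.

Our reductions start from Petrank's gap theorem for 3-dimensional matching [16]. The first encodes triples by goods as Lenstra, Shmoys and Tardos [12] do for scheduling. The second borrows from Charikar, Newman and Nikolov [4] the idea of multiplying a hard instance by a matrix of high discrepancy.

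## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$-th unit vector.

**Ordered outcomes notation.** A problem consists of a feasible set $S$ and objectives $f=(f_1,\dots,f_n)$, which we call the agents' utilities. For a vector $u$, let $u^\uparrow$ be its non-decreasing rearrangement. Let $V_k(x)$ be the $k$-th entry of $f(x)^\uparrow$. A solution is *leximin-optimal* if it maximizes $f(x)^\uparrow$ lexicographically.

**Leximin approximation [10].** Let $\alpha\in(0,1]$ and $\epsilon\ge0$. A solution $x\in S$ is an *$(\alpha,\epsilon)$-leximin-approximation* if, for all $y\in S$ and $k\in[n]$,

$$V_j(y)\ge V_j(x)\ \text{ for all } j<k\quad\Longrightarrow\quad V_k(x)\ge \alpha V_k(y)-\epsilon. \tag{1}$$

A leximin-optimal solution satisfies (1) whenever utilities are non-negative. The next observation is immediate from (1).

**Observation 1.** (a) With non-negative utilities, a $(1,\epsilon)$-leximin-approximation is an $(\alpha,\alpha\epsilon)$-leximin-approximation.

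(b) If $x$ is an $(\alpha,\epsilon)$-leximin-approximation, $x'\in S$ and $f(x')\ge f(x)$, then so is $x'$.

**Assignment problems.** There are $m$ items, and item $j$ is worth $v_{ij}\ge0$ to agent $i$. Utilities are additive, and $v_{\max}=\max_{i,j}v_{ij}>0$. Each item must go to a prescribed number of distinct agents. Each agent may have integer lower and upper bounds on her number of items. This covers the assignment of papers to referees. In the *indivisible goods* problem, each item goes to one agent and there are no bounds.

**Selection problems.** There are $m$ candidates, partitioned into categories, and a prescribed number must be selected from each category. A selected candidate $j$ adds $v_{ij}\ge 0$ to the utility of every agent $i$. With one category this is *cohort selection* [11]. With one selection per category it is *public decision making* [6].

**Two facts about sorting.** The first fact says that a vector can be sorted by moving mass from earlier coordinates to later ones.

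**Lemma 2.** For every $u\in\mathbb R^N$ there are $D_1,\dots,D_{N-1}\ge0$ with $u^\uparrow-u=\sum_k D_k(e_{k+1}-e_k)$. Consequently,

$$\sum_i i\,(u_i^\uparrow-u_i)\ \ge\ \tfrac12\|u^\uparrow-u\|_1 .$$

*Proof.* Take $D_k=\sum_{i\le k}(u_i-u_i^\uparrow)\ge0$. The identity holds coordinate by coordinate. It implies that the displayed sum equals $\sum_kD_k$, and that $\|u^\uparrow-u\|_1\le2\sum_kD_k$. ∎

**Lemma 3.** Let $z,\delta\in\mathbb R^n$ and $k\in[n]$. Suppose that $\delta_k>0$, and that $\delta_j\ge0$ whenever $z_j\le z_k$. Then $(z+\lambda\delta)^\uparrow$ is lexicographically larger than $z^\uparrow$ for all sufficiently small $\lambda>0$.

*Proof.* For small $\lambda$, the coordinates $j$ with $z_j\le z_k$ remain below all the others. None of them decreases, and one increases. ∎

## 3 Approximation Algorithm

In this section $S\subseteq P$, where $P$ is a polytope given by explicit rational linear constraints. The objectives are rational linear functions on $P$.

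A *$\Delta$-rounding procedure*, for a rational $\Delta>0$, receives a rational point $p\in P$ and returns $x\in S$ such that:

- **(R1)** $|f_i(x)-f_i(p)|\le\Delta$ for all $i\in[n]$.
- **(R2)** Every constraint of $P$ that is tight at $p$ is tight at $x$.

Applied to a fractional egalitarian optimum, such a procedure approximates the egalitarian welfare up to $\Delta$.

### 3.1 Leximin with fictitious payments

We introduce variables $t_{ij}$, representing the net payment that agent $i$ receives from agent $j$:

$$\begin{aligned}\operatorname{lex}\max\min\quad&\Big\{f_i(p)+\sum_{j}t_{ij}\ :\ i\in[n]\Big\}\\ \text{s.t.}\quad&p\in P,\\&t_{ij}=-t_{ji},\quad t_{ij}\ge-\Delta\qquad\forall i,j\in[n].\end{aligned}\tag{P}$$

> **Algorithm 1: The Fictitious Payments Algorithm**
> 1. Compute an exact leximin-optimal solution $(p,t)$ of (P).
> 2. Apply the $\Delta$-rounding procedure to $p$, and return its output $x$.

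Step 1 is a leximin problem with linear objectives over a polytope. The method of Ogryczak and Śliwiński [15] solves it with $n$ linear programs. These programs optimize over successive faces of one polyhedron of polynomial size, so all numbers have polynomial length.

**Theorem 4.** Algorithm 1 runs in polynomial time, makes one call to the rounding procedure, and returns a $(1,2n\Delta)$-leximin-approximation. Moreover, (1) holds with these parameters for every $y\in P$.

Let $\tau_i=\sum_jt_{ij}$ and $z_i=f_i(p)+\tau_i$. Number the agents so that $f_1(x)\le\dots\le f_n(x)$, breaking ties by putting agents with larger $\tau_i$ first. Draw an arc $a\to b$ whenever $t_{ab}>-\Delta$, that is, whenever $a$ can pay more to $b$.

The key property is that payments can always be sent forward in the order of the *rounded* utilities.

**Lemma 5.** If $i<j$, then there is a directed path from $i$ to $j$.

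*Proof.* Let $R$ be the set of agents reachable from $i$, including $i$. Let $r=|R|$, and suppose that $j\notin R$. Then $t_{ab}=-\Delta$ for all $a\in R$ and $b\notin R$. Therefore

$$\tau_i\le(r-1)\Delta-(n-r)\Delta,\qquad \tau_j\ge r\Delta-(n-r-1)\Delta,$$

and so $\tau_j\ge\tau_i+2\Delta$.

Agent $i$ pays $\Delta$ to agent $j$, and this payment can be reduced. If $z_j>z_i$, a small reduction would improve the solution of (P), by Lemma 3. Hence $z_j\le z_i$, which gives $f_j(p)\le f_i(p)-2\Delta$. By (R1), $f_j(x)\le f_i(x)$. Since also $\tau_j>\tau_i$, agent $j$ precedes agent $i$, a contradiction. ∎

*Proof of Theorem 4.* Suppose that $y\in P$ and $k$ satisfy $V_j(y)\ge V_j(x)$ for all $j<k$, and $V_k(y)>V_k(x)+2n\Delta$. Define

$$\delta=f(y)^\uparrow-f(x)=\big(f(y)-f(x)\big)+\big(f(y)^\uparrow-f(y)\big).$$

We first show that $z+\lambda\delta$ is attainable in (P) for all small $\lambda>0$.

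For the first term, replace $p$ by $p+\lambda(y-x)$. A constraint that is tight at $p$ is tight at $x$ by (R2), and holds at $y$, so it holds at the new point. The other constraints hold when $\lambda$ is small.

By Lemma 2, the second term equals $\sum_jD_j(e_{j+1}-e_j)$ with all $D_j\ge0$. For each $j$, send a payment of $\lambda D_j$ along a path from $j$ to $j+1$, which exists by Lemma 5. A variable $t_{ab}$ is decreased only if $t_{ab}>-\Delta$. So the new payments are feasible when $\lambda$ is small.

Next we show that $z+\lambda\delta$ is better than $z$. By the numbering, $\delta_j=V_j(y)-V_j(x)$, so $\delta_k>0$. If $\delta_j<0$, then $j>k$ and

$$f_j(x)>V_j(y)\ge V_k(y)>f_k(x)+2n\Delta .$$

Every agent $i$ satisfies $|z_i-f_i(x)|\le(n-1)\Delta+\Delta=n\Delta$. Hence $\delta_j<0$ implies $z_j>z_k$. By Lemma 3, this contradicts the optimality of $(p,t)$. ∎

The proof does not use the signs of the objectives, so it also applies to costs.

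### 3.2 Using assignment rounding

In both applications, $P$ is obtained by letting the 0/1 decision variables range over $[0,1]$.

**Corollary 6.** For every feasible assignment problem, a $(1,2nv_{\max})$-leximin-approximation can be computed in polynomial time. It is also an $(\alpha,2\alpha nv_{\max})$-leximin-approximation for every $\alpha\in(0,1]$.

*Proof.* We recall a $v_{\max}$-rounding procedure [3, 17]. For each agent $i$, list the items by non-increasing value, $v_{i(1)}\ge\dots\ge v_{i(m)}$, and put $v_{i(m+1)}=0$. Let $s_{ik}(p)$ be her total share of her first $k$ items.

Require each variable, each prefix sum $s_{ik}$, and each item's total to lie between the floor and the ceiling of its value at $p$. This is a flow problem with integer bounds, in which each agent is a path along which her prefix sums accumulate. Since $p$ is feasible, an integral solution $x$ can be found in polynomial time.

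Every constraint of $P$ bounds one of these quantities by an integer. Thus $x\in S$, and (R2) holds. Finally,

$$|f_i(x)-f_i(p)|=\Big|\sum_k(v_{i(k)}-v_{i(k+1)})\big(s_{ik}(x)-s_{ik}(p)\big)\Big|\le v_{\max}.$$

The corollary follows from Theorem 4 and Observation 1(a). ∎

The error does not depend on the number of items. In particular, if $0<\beta<1$ and the optimal egalitarian welfare is at least $2nv_{\max}/\beta$, then the output is a $(1-\beta,0)$-leximin-approximation.

### 3.3 Using discrepancy rounding

We use the constructive form of Spencer's theorem [18]. There is an absolute constant $C$ such that, given at most $n$ vectors in $[-1,1]^n$, one can find signs in deterministic polynomial time for which the signed sum has $\ell_\infty$-norm at most $C\sqrt n$. It follows by iterating [13, Theorem 1], as in [13, Lemma 11].

**Corollary 7.** For every feasible selection problem, a $(1,O(n^{3/2})v_{\max})$-leximin-approximation can be computed in polynomial time.

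*Proof.* We use bit-by-bit rounding [14], with the usual pairing inside categories (see, e.g., [1]). Integral coordinates and category sums never change, so (R2) holds.

First, move to a vertex of the set of points of $P$ that have the same utilities as $p$ and agree with $p$ on its integral coordinates. Suppose this vertex has $r$ fractional coordinates. They lie in at most $r/2$ categories, so $r\le n+r/2$, that is, $r\le2n$.

Next, let $B=\lceil\log_2 2n\rceil$. Round each fractional coordinate up or down to a multiple of $2^{-B}$, preserving the category sums. Each utility changes by at most $v_{\max}$.

Finally, do the following for $b=B,\dots,1$. In each category, an even number of coordinates are odd multiples of $2^{-b}$. Pair them up, obtaining at most $n$ pairs overall. Apply Spencer's theorem to the differences between the value vectors of paired candidates, divided by $v_{\max}$. Within each pair, move $2^{-b}$ in the direction given by its sign. All coordinates become multiples of $2^{1-b}$ in $[0,1]$, and each utility changes by at most $2^{-b}C\sqrt n\,v_{\max}$.

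Thus (R1) holds with $\Delta=\lceil C\sqrt n+1\rceil v_{\max}$, and Theorem 4 applies. ∎

## 4 Hardness of Approximation

We now show that neither corollary can be improved by more than a constant factor. We use the following theorem of Petrank [16], also stated in [5].

**Theorem (gap 3-dimensional matching).** There are constants $d\in\mathbb N$ and $\rho>0$ for which the following problem is NP-hard. The input consists of disjoint sets $X,Y,Z$ of size $q$, and triples $T\subseteq X\times Y\times Z$, with every element in at most $d$ triples. The task is to distinguish instances that have a perfect matching from instances in which every matching has at most $(1-\rho)q$ triples.

We may assume that every element is in some triple, so $q\le|T|\le dq$. By taking disjoint copies, we may assume that $q$ exceeds any given constant and that $|T|$ is divisible by any given constant.

### 4.1 Indivisible goods

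**Theorem 8.** There is an absolute constant $c>0$ such that the following holds for every fixed $\alpha\in(0,1]$. Unless P = NP, no polynomial-time algorithm returns an $(\alpha,\,c\,\alpha\, n\,v_{\max})$-leximin-approximation for all instances of indivisible goods with additive utilities.

The proof is in Appendix A.1. The obstacle is that the permitted error is much larger than any single good, so the algorithm has wide freedom in choosing the utilities. We show that every permitted choice reveals a large matching. There are three steps.

First, we add $O(\log n)$ rich agents who share a supply of coins. Condition (1) forces each of them, from the poorest up, to take a constant fraction of the remaining coins. So little remains for the richest that even a tiny saving by the poor agents would help her substantially. Hence the poor agents must obtain their sorted utility vector at almost exactly the minimum cost.

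Second, the poor agents convert goods into utility at different rates. Minimum cost then forces their utilities to be almost sorted in a known order. Most of these utilities lie in an interval whose length is a small multiple of $n$, so most neighbors in this order have almost equal utilities.

Third, each triple is represented by three neighbors. When their utilities are almost equal, serving them at minimum cost requires solving the matching instance. This holds at any common utility level.

### 4.2 Cohort selection

**Theorem 9.** There is an absolute constant $c>0$ such that, unless NP = RP, no polynomial-time algorithm returns a $(1,\,c\,n^{3/2}v_{\max})$-leximin-approximation for all instances of cohort selection. The same holds for public decision making with two alternatives per category.

The proof is in Appendix A.2. Here one candidate can affect all agents. We use a random matrix to ensure that any choice far from a perfect matching creates $\Omega(n)$ differences of size $\Omega(\sqrt n)$ between neighbors. A single rich agent gains from removing these differences, and the differences inside a sorted vector can account for only $O(\epsilon)$ of them.

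## 5 Conclusion and Future Work

A rounding procedure that satisfies (R1) and (R2) gives a leximin approximation whose additive error is $2n$ times the rounding error. For indivisible goods and for cohort selection, the resulting errors are optimal up to constant factors, under standard complexity assumptions.

Several questions remain. If agent $i$ can be rounded with her own error $\Delta_i$, is an error of $O(\sum_i\Delta_i)$ attainable in polynomial time? Our hard instances use many distinct valuations; can $n$ be replaced by the number of agent types? Finally, can Theorem 9 be proved assuming only P ≠ NP?

## A Proofs Omitted From Section 4

### A.1 Proof of Theorem 8

**Parameters.** Fix $\alpha$, and let $Q=\lceil22d/\rho\rceil$. Assume that $Q$ divides $|T|$, and that $q$ is sufficiently large in terms of $Q$ and $\alpha$. Set

$$N=3|T|,\qquad U=\Big\lfloor \frac{N}{100Q^4}\Big\rfloor,\qquad \epsilon=\frac{\alpha U}{4},\qquad \eta=N^{-3},\qquad \gamma=\frac\eta8,$$

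$$E=4NU,\qquad M=6E\lceil1/\alpha\rceil,\qquad \theta=1-\frac\alpha4 .$$

Choose a positive integer $L=O(\log N)$ with $2M\theta^L<\eta/2$. Note that $\epsilon\le E$, that $\alpha M\ge6E$, and that

$$L2^{-L}\le(3/4)^L\le\theta^L\le\eta/4. \tag{2}$$

**Shared goods.** There are three kinds of shared goods, each with a *size*.

- *Stones.* There are $NU$ *common* stones of size 3. The other stones are *small*. Each triple has its own stone of size 1. Each element of $Y\cup Z$ has a stone of size 1. Each $\xi\in X$ has $\deg(\xi)-1$ stones of size 2, where $\deg(\xi)$ is the number of triples containing $\xi$. The small stones have total size $|T|+2q+2(|T|-q)=N$.
- *Sand.* There are $5N/\gamma$ grains, each of size $\gamma$.
- *Coins.* There are $M2^L$ coins, each of size $2^{-L}$.

The *price* of a stone is its size, and the price of a grain is $(1+\eta)\gamma$. The total price $\Pi$ of stones and sand is at most $3NU+11N$. Hence $\Pi+3N\le E$.

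**Agents.** There are three kinds of agents. All values not specified below are zero.

- *Workers* $1,\dots,N$. Number the triples $g=0,\dots,|T|-1$. Triple $g$ has the workers $i=3g+1+j$ for $j\in\{0,1,2\}$. Define
$$w_i=2-\frac iN\in[1,2),\qquad o_i=j+\frac{g\bmod Q}{Q}\in[0,3).$$
Worker $i$ has a private good of size $o_i$, omitted if $o_i=0$. She can use this good, the sand, the common stones, her triple's own stone, and the stones of its three elements. A good she can use is worth its size divided by $w_i$.
- The *hub* values every stone and grain at its price divided by $N$.
- *Bankers* $1,\dots,L$. Each banker has $E$ private goods, worth 1 each. Banker $\ell$ values a coin at $2^{\ell-1}$ times its size. Banker 1 also values every stone and grain at its price.

For fixed $\alpha$, the instance has polynomial size. It has $v_{\max}=3$ and $n=N+1+L\le2N$. Since $U\ge N/(200Q^4)$, the constant $c=1/(4800Q^4)$ satisfies $c\alpha nv_{\max}\le\epsilon$.

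Let $x$ be an $(\alpha,\epsilon)$-leximin-approximation. It suffices to show that, if a perfect matching exists, then we can extract from $x$ a matching with more than $(1-\rho)q$ triples.

**First properties of $x$.** By Observation 1(b), we may move goods so that each is held by an agent who values it positively. In all allocations below, private goods stay with their owners. The bankers then have utility at least $E$, and all other agents have utility at most $E$. So the bankers occupy the last $L$ positions of the sorted vector.

Giving each worker $\lfloor U/2\rfloor$ common stones, and the hub the remaining ones, gives everyone utility at least $U/2$. By (1) with $k=1$, every utility in $x$ is at least $\alpha U/4\ge12$.

Let $\pi$, $R_0$ and $R_1$ be the total prices of the stones and sand held in $x$ by the workers, the hub and banker 1, respectively. Then $\pi+R_0+R_1=\Pi$ and $R_0\ge12N$. Therefore

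$$\pi\le3NU. \tag{3}$$

Let $u\in\mathbb R^N$ be the workers' utilities in $x$. A *plan* assigns to the workers their private goods, some stones, and sand of total size at most $3N$. Its price is the total price of these stones and this sand. A plan is *adequate* if the sorted vector of the workers' utilities is at least $u^\uparrow$ in every position.

**Lemma 10.** Every adequate plan has price greater than $\pi-\eta$.

*Proof.* Suppose that an adequate plan has price at most $\pi-\eta$. The stones and sand that it leaves have price at least $R_0+R_1+\eta$, and include sand of size at least $2N$.

*Passing the saving to banker 1.* Give the hub leftover stones one at a time, as long as its total price does not exceed $R_0$. Then add grains until this total reaches $R_0$. There are enough grains, because either all leftover stones were used or less than 3 is missing. The hub's total exceeds $R_0$ by at most $2\gamma=\eta/4$. Give the rest to banker 1. Its price $R_1'$ satisfies

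$$R_1+\tfrac34\eta\le R_1'\le E .$$

However we now divide the coins among the bankers, the first $N+1$ sorted utilities are at least those of $x$.

*The bankers' utilities in $x$.* Banker $\ell$ has utility $E+2^{\ell-1}\kappa_\ell$ in $x$, where $\kappa_\ell$ is the total size of her coins, plus $R_1$ if $\ell=1$. Write these utilities in sorted order as $E+s_1\le\dots\le E+s_L$, and let $\mu_\ell=2^{1-\ell}s_\ell$. By the rearrangement inequality,

$$\sum_\ell\mu_\ell\le\sum_\ell\kappa_\ell=M+R_1 .$$

Giving each banker $\ell$ coins of total size at least $2^{-\ell}M$ gives every banker utility at least $E+M/2$. By (1) at position $N+2$, we get $E+s_1\ge\alpha M/2-\epsilon\ge2E$. Hence $s_1\ge E\ge R_1'$.

*Each banker takes a constant fraction of what remains.* For $k\in[L+1]$, let $W_k=\eta/2+\sum_{\ell\ge k}\mu_\ell$. We claim that, for every $k\in[L]$,

$$\mu_k\ge\frac\alpha2W_k-2^{2-k}E. \tag{4}$$

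This is clear if $\mu_k\ge W_k/2$. Otherwise, let $s'=2^{k-2}W_k$, so that $s'>s_k$. We give each banker $\ell<k$ utility at least $E+s_\ell$, and each banker $\ell\ge k$ utility at least $E+s'$.

Banker 1 must receive at least $s_1\ge R_1'$ beyond her private goods, so her stones and sand count in full towards her target. After rounding each banker's share up to whole coins, the total size needed is at most

$$\sum_{\ell<k}\mu_\ell+W_k-R_1'+L2^{-L}\ \le\ M+R_1+\frac\eta2-R_1'+\frac\eta4\ \le\ M,$$

where we used (2). So the allocation exists. By (1) at position $N+1+k$, we have $E+s_k\ge\alpha(E+s')-\epsilon$. Hence $s_k\ge\alpha s'-2E$, and multiplying by $2^{1-k}$ gives (4).

*The contradiction.* By (4),

$$W_{k+1}\le\Big(1-\frac\alpha2\Big)W_k+2^{2-k}E\le\Big(1-\frac\alpha2\Big)W_k+\frac{\alpha M}{2}\theta^{k-1}.$$

Also $W_1\le\eta/2+M+E\le2M$. By induction, $W_k\le2M\theta^{k-1}$ for all $k\in[L+1]$. Thus $\eta/2=W_{L+1}\le2M\theta^L$, contrary to the choice of $L$. ∎

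Let $a_i$ and $b_i$ be the total sizes of the stones and of the sand held by worker $i$ in $x$. Her *load* is $\lambda_i=a_i+b_i$. Then

$$w_iu_i=o_i+\lambda_i,\qquad \pi=\sum_i\lambda_i+\eta\sum_ib_i. \tag{5}$$

**Lemma 11.** $\|u-u^\uparrow\|_1\le10/N$.

*Proof.* Let $\lambda_i'=w_iu_i^\uparrow-o_i$, which is positive since $u_i^\uparrow\ge12$. By (5) and Lemma 2,

$$G:=\sum_i(\lambda_i-\lambda_i')=\frac1N\sum_i i\,(u_i^\uparrow-u_i)\ge\frac{\|u-u^\uparrow\|_1}{2N}.$$

Give worker $i$ exactly $\lfloor\lambda_i'/3\rfloor$ common stones, and the fewest grains that bring her load to at least $\lambda_i'$. There are enough stones, since $\sum_i\lambda_i'\le\pi\le3NU$ by (3). Each worker receives sand of size at most 3, since $3/\gamma$ is an integer.

This plan is adequate. Its price is at most

$$\sum_i\lambda_i'+N\gamma+3N\eta\le\pi-G+4N\eta .$$

By Lemma 10, $G\le5N\eta=5/N^2$, and the lemma follows. ∎

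Call a triple *regular* if the numbers $\lfloor\lambda_i\rfloor$ of its three workers are distinct modulo 3.

**Lemma 12.** At most $N/Q$ triples are not regular.

*Proof.* Split the triples into $N/(3Q)$ *blocks* of $Q$ consecutive triples. Let $h_i=w_iu_i$. Call a block *calm* if the values $h_i$ of its $3Q$ workers span an interval of length less than $1/Q$.

We first count the blocks that are not calm. Since $\sum_iu_i\le\Pi+3N\le4NU$, at most $N/Q$ indices $i$ have $u_i^\uparrow>4QU$. They form a suffix of $[N]$, which meets at most $N/(3Q^2)+1$ blocks.

On the remaining prefix, $u_i^\uparrow$ is monotone in $[0,4QU]$ and $w_i$ is monotone in $[1,2]$. So, on this prefix, the sequence $\tilde h_i=w_iu_i^\uparrow$ satisfies

$$\sum_i|\tilde h_{i+1}-\tilde h_i|\le 2\cdot4QU+4QU=12QU .$$

By Lemma 11, $|h_i-\tilde h_i|\le20/N$. Thus each block inside the prefix that is not calm contributes at least $1/Q-40/N\ge1/(2Q)$ to this sum. There are therefore at most $24Q^2U\le0.24N/Q^2$ such blocks. Altogether, for large $N$, at most $2N/(3Q^2)$ blocks are not calm. They contain at most $2N/(3Q)$ triples.

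Now consider a triple $g$ in a calm block, and let $r=(g\bmod Q)/Q$. Its worker $i=3g+1+j$ has

$$\lfloor\lambda_i\rfloor=\lfloor h_i-r\rfloor-j .$$

So the triple is regular unless the interval spanned by the block contains a point of $r+\mathbb Z$. This interval contains at most one multiple of $1/Q$, and the triples of a block have distinct values of $r$. Hence each calm block has at most one triple that is not regular. These add at most $N/(3Q)$ triples. ∎

*Proof of Theorem 8.* Suppose that a perfect matching exists. Define the *deficit* of worker $i$ to be the non-negative integer $\lfloor\lambda_i\rfloor-a_i$, and let $D$ be the total deficit in $x$.

We build a plan with the same loads as $x$. Give each worker $\lfloor\lambda_i/3\rfloor$ common stones, which is possible by (3). In each regular triple, also assign small stones as follows.

- The worker with $\lfloor\lambda_i\rfloor\equiv1\pmod 3$ gets the triple's own stone.
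- The worker with $\lfloor\lambda_i\rfloor\equiv2\pmod 3$ gets the stones of the triple's $Y$- and $Z$-elements if the triple is in the perfect matching. Otherwise she gets a stone of its $X$-element.

There are enough stones of size 2, because exactly $\deg(\xi)-1$ triples containing $\xi$ are outside the matching. Complete every load to exactly $\lambda_i$ with sand. This is possible because $\lambda_i$ and 1 are multiples of $\gamma$, and it takes sand of size less than 3 per worker.

This plan is adequate. Its deficit is zero in regular triples and at most 2 per worker elsewhere. By Lemma 12, its total deficit $D'$ is at most $6N/Q$. By (5), its price is $\pi+\eta(D'-D)$. Since deficits are integers, Lemma 10 gives $D\le D'\le6N/Q$.

Call a triple *full* if it is regular and its workers have zero deficit in $x$. The number of triples that are not full is at most

$$7N/Q\le21dq/Q<\rho q .$$

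In a full triple, the three numbers $a_i$ have residues $0,1,2$ modulo 3. So its workers hold small stones of total size at least 3.

More than $(1-\rho)q$ elements $\xi\in X$ belong only to full triples. Each such $\xi$ has only $\deg(\xi)-1$ stones, so one of its triples holds no stone of size 2. That triple must hold all three stones of size 1 that it can use.

Now, for each $\xi\in X$, choose if possible one triple containing $\xi$ whose workers hold the stones of both its $Y$-element and its $Z$-element. The chosen triples always form a matching. We have shown that there are more than $(1-\rho)q$ of them whenever a perfect matching exists. This decides the gap problem in polynomial time. ∎

### A.2 Proof of Theorem 9

**Switches.** It is convenient to allow negative values. A *switch instance* consists of a base vector $\beta\in\mathbb Q^n$ and vectors $\delta_1,\dots,\delta_m\in[-1,1]^n$. A solution is a set $J\subseteq[m]$, and its utility vector is $\beta+\sum_{j\in J}\delta_j$.

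By adding zero vectors, we may assume that $m\ge\|\beta\|_\infty$. For each $j$, create two candidates with value vectors

$$2\cdot\mathbf 1+\beta/m+\delta_j\qquad\text{and}\qquad2\cdot\mathbf 1+\beta/m .$$

All these values lie in $[0,4]$. Selecting any $m$ candidates, or selecting one from each pair, produces exactly the utility vectors of the switch instance, shifted by $2m\cdot\mathbf 1$. For $\alpha=1$, a common shift does not affect (1). So it suffices to prove hardness of an error $\Omega(n^{3/2})$ for switch instances with polynomially bounded $\beta$.

**A random matrix.** Let $A$ be the $3q\times|T|$ incidence matrix of elements and triples. For $\sigma\in\{0,1\}^T$, let $r(\sigma)=A\sigma-\mathbf 1$. Put $\rho'=\rho/(d+1)$, and call $\sigma$ *bad* if $r(\sigma)$ has at least $\rho'q$ non-zero entries.

If $\sigma$ is not bad, then it chooses more than $(1-\rho')q$ triples. Fewer than $d\rho'q$ of them contain an element that is covered more than once. Deleting these leaves a matching with more than $(1-\rho)q$ triples.

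**Lemma 13.** Let $K=32|T|$, and let $H$ be a $K\times3q$ matrix of independent uniform signs. With probability at least $1/2$, every bad $\sigma$ satisfies $\|Hr(\sigma)\|_1\ge\sqrt{\rho'}\,q^{3/2}$.

*Proof.* Fix a bad $\sigma$ and write $r=r(\sigma)$. Since $r$ is integral, $\|r\|_2^2\ge\rho'q$. A row $h$ of $H$ has $\mathbb E(h\cdot r)^2=\|r\|_2^2$ and $\mathbb E(h\cdot r)^4\le3\|r\|_2^4$. By the Paley–Zygmund inequality, $|h\cdot r|\ge\|r\|_2/2$ with probability at least $3/16$.

By Hoeffding's inequality, at least $K/16$ rows have this property, except with probability $e^{-K/32}=e^{-|T|}$. In that case,

$$\|Hr\|_1\ge|T|\sqrt{\rho'q}\ge\sqrt{\rho'}\,q^{3/2}.$$

A union bound over $\sigma$ gives a failure probability of at most $(2/e)^{|T|}\le1/2$. ∎

**The instance.** Set

$$N=3K,\qquad \gamma=\frac1{6N},\qquad \epsilon=\frac{\sqrt{\rho'}\,q^{3/2}}{20},\qquad B=\lceil2\epsilon\rceil .$$

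There are $N$ workers, $N$ *mirrors* and one banker. So $n=2N+1=\Theta(q)$ and $\epsilon=\Omega(n^{3/2})$.

A solution specifies $\sigma\in\{0,1\}^T$, numbers $a_g\in[-B,B]$ for $g\in[K]$, and vectors $b^+,b^-\in[0,B]^N$. All entries of $a$, $b^+$ and $b^-$ are multiples of $\gamma$. The workers' utility vector is $u=\hat u+b^+-b^-$, where

$$(\hat u_{3g-2},\hat u_{3g-1},\hat u_{3g})=a_g\,(1,1,1)+\frac{(Hr(\sigma))_g}{6}\,(1,-2,1).$$

Mirror $i$ has utility $-u_i$. The banker has utility

$$F+2\sum_i i\,u_i-\sum_i(b_i^++b_i^-).$$

Here $F$ is a polynomially bounded integer, large enough that the banker is the richest agent in every solution.

This is a switch instance of polynomial size. Each coordinate of $\sigma$ is one switch. It changes the utility of a worker or a mirror by at most 1, since the entries of $HA$ have absolute value at most 3. It does not affect the banker, since $(3g-2)-2(3g-1)+3g=0$. Each of $a_g$, $b_i^+$ and $b_i^-$ is controlled by identical switches that raise it by $\gamma$ from its smallest value. Such a switch changes every utility by at most $6N\gamma=1$.

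*Proof of Theorem 9.* Suppose that a perfect matching $\sigma^*$ exists, so that $r(\sigma^*)=0$. Suppose also that $H$ has the property in Lemma 13. Let $x=(\sigma,a,b^+,b^-)$ be a $(1,\epsilon)$-leximin-approximation, with vectors $u$ and $\hat u$ as above.

The solution $(\sigma^*,0,0,0)$ has smallest utility 0. By (1) with $k=1$, all workers and mirrors have utility at least $-\epsilon$ in $x$. Thus $|u_i|\le\epsilon$ for all $i$.

Define a solution $y$ as follows. It uses $\sigma^*$, sets $a_g$ to $u^\uparrow_{3g-2}$, and sets $b^-$ to zero. For $i\in\{3g-2,3g-1,3g\}$, it sets $b_i^+$ to $u_i^\uparrow-u^\uparrow_{3g-2}$. These values are multiples of $\gamma$ and lie in the permitted ranges. The new entries of $b^+$ sum to at most

$$2\sum_g(u^\uparrow_{3g}-u^\uparrow_{3g-2})\le4\epsilon .$$

The workers' utility vector in $y$ is $u^\uparrow$. Hence the first $2N$ sorted utilities of $y$ equal those of $x$. By (1) with $k=n$, the banker gains at most $\epsilon$. With $b^\pm$ denoting the values in $x$, Lemma 2 gives

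$$\epsilon\ \ge\ 2\sum_i i\,(u_i^\uparrow-u_i)+\sum_i(b_i^++b_i^-)-4\epsilon\ \ge\ \|u^\uparrow-u\|_1+\|u-\hat u\|_1-4\epsilon .$$

Therefore $\|\hat u-u^\uparrow\|_1\le5\epsilon$. Since $\hat u_{3g}-\hat u_{3g-1}=(Hr(\sigma))_g/2$, we obtain

$$\tfrac12\|Hr(\sigma)\|_1\le\|\hat u-u^\uparrow\|_1+\sum_g(u^\uparrow_{3g}-u^\uparrow_{3g-1})\le7\epsilon .$$

As $14\epsilon<\sqrt{\rho'}\,q^{3/2}$, the vector $\sigma$ is not bad. So it yields a matching with more than $(1-\rho)q$ triples.

To decide the gap problem, draw $H$, run the assumed approximation algorithm, and accept exactly when the returned $\sigma$ is not bad. Instances with a perfect matching are accepted with probability at least $1/2$. Instances whose matchings all have at most $(1-\rho)q$ triples are never accepted. Hence NP = RP. ∎
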